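# Subquadratic Learning of Statistical Query Classes with Noise Is Equivalent to Learning All Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Decatur proved that every class learnable in the Statistical Query (SQ) model can be learned in polynomial time from roughly $1/\varepsilon^2$ examples corrupted by classification noise. They asked whether the exponent 2 can be lowered. We determine exactly when it can. For polynomial time learners with advice and any constant bound on the noise rate, the exponent can be lowered for every SQ learnable class if and only if polynomial size circuits are PAC learnable.

We first construct an explicit SQ learnable class which requires $\Omega(1/\varepsilon^2)$ noisy examples unless circuits are learnable. No cryptographic or average-case assumption is used. We also show that if circuits are learnable without noise from any polynomial number of examples, then every efficiently evaluatable class with $s$-bit descriptions is learnable with noise from $O(s/\varepsilon)$ examples. The best general exponent is therefore either 1 or 2.

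## 1 Introduction

In the PAC model (Valiant, 1984), a learner receives random labelled examples of an unknown function and must approximate it to within error $\varepsilon$. In the *classification noise* model (Angluin and Laird, 1988), each label is also flipped independently with some probability below $1/2$. If running time is ignored, noise at a constant rate costs very little. For a class with $s$-bit descriptions, it suffices to minimize disagreements on $O(s/\varepsilon)$ examples (Laird, 1988).

The main general method for tolerating noise in polynomial time is the Statistical Query model of Kearns (1993). Aslam and Decatur (1998) showed that SQ algorithms can be boosted, and deduced that every SQ learnable class is efficiently learnable from $\mathrm{poly}(n)\cdot\tilde O(1/\varepsilon^2)$ noisy examples. Their paper closes by asking whether some efficient simulation of SQ algorithms has a smaller dependence on $\varepsilon$. Such a simulation would give a subquadratic learner for every SQ learnable class. We study this consequence, so our lower bound also covers learners which are not simulations.

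For some SQ algorithms a nearly linear dependence is possible (Aslam and Decatur, 1995). In the other direction, Diakonikolas, Diakonikolas, Kane, Wang and Zarifis (2023a; 2023b) give quadratic lower bounds for halfspaces. Their bounds apply to statistical query algorithms and low-degree tests, and they ask for hardness by reduction. Cryptography is known to separate efficient from unrestricted sample complexity (Decatur, Goldreich, and Ron, 1999; Servedio, 2000; Shalev-Shwartz, Shamir, and Tromer, 2012). Those separations do not address the exponent of $1/\varepsilon$ for classes which are SQ learnable under every distribution.

We identify the assumption which is both necessary and sufficient. For non-uniform polynomial time learners, the following statements are equivalent.

- Every SQ learnable class can be learned with noise from $\mathrm{poly}(n)/\varepsilon^{2-c}$ examples, for some $c>0$.
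- Polynomial size circuits are PAC learnable without noise.
- Laird's bound $O(s/\varepsilon)$ is attained in polynomial time, with noise, for every efficiently evaluatable class.

Thus the exponent of Aslam and Decatur is optimal provided that any efficiently evaluatable class at all is hard to learn. This hypothesis follows from the existence of one-way functions, and relative to an oracle it is strictly weaker (Xiao, 2009).

The lower bound faces a circularity. An SQ learnable target must disclose its secret through the statistics of its labels, yet the same secret must make those labels look random. We break the circle with a tree of keys in which each left subtree discloses only the key of its right sibling. The ordering comes from Blum (1994), who built on Goldreich, Goldwasser and Micali (1986); see also Bun (2020). The idea of writing an encoded key into the labels appears in Decatur, Goldreich and Ron (1999). In our construction a noisy label leaks only $O(\varepsilon^2)$ bits about a key, and hashing removes this leakage, as in leakage-resilient cryptography (Dziembowski and Pietrzak, 2008).

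Without one-way functions we have no generator from which to derive the tree. We therefore choose its keys independently and place encryptions of them in the instances. A hostile distribution can now forge branches, and SQ learnability must survive this. We arrange that any noticeable amount of forgery at a node reveals the key of that node. This gives a weak SQ learner, which the theorem of Aslam and Decatur makes strong.

For the upper bound, we turn any failure to attain Laird's bound into an encryption scheme whose messages are longer than its keys. The ingredients are hard-core sets (Impagliazzo, 1995), error correction followed by hashing (Holenstein, 2005), and extraction across independent copies (Haitner, Reingold, and Vadhan, 2013). Related connections are known when targets are efficiently samplable (Blum, Furst, Kearns, and Lipton, 1993; Hirahara and Nanashima, 2023). Here both the target and the distribution are worst case.

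Section 2 defines the learning models, and Section 3 collects the tools we need. Section 4 constructs the hard class and its SQ learner. Section 5 proves an upper bound and a lower bound under complementary hypotheses, and Section 6 combines them. Section 7 discusses what remains open. Two standard lemmas are proved in the appendix.

## 2 Learning Models

### 2.1 The PAC and Classification Noise Models

A *class* $\mathcal F$ is a sequence of sets $\mathcal F_n$ of Boolean functions on $\{0,1\}^n$.[1] The oracle $EX^\eta(f,D)$ draws $x$ from $D$ and returns it with the label $f(x)$, flipped with probability $\eta$. The *error* of $h$ is $\Pr_D[h(x)\ne f(x)]$. We take $1/\varepsilon$ to be an integer, and we fix a constant $0<\eta_b<1/2$ throughout.

**Definition 1** *(Learners)*
*A* learner *for $\mathcal F$ is a randomized algorithm which runs in time polynomial in $n$ and $1/\varepsilon$ and may use an advice string depending only on $n$ and $\varepsilon$. For every $f\in\mathcal F_n$ and every $D$, given $EX^0(f,D)$, it outputs a circuit of error at most $\varepsilon$ with probability at least $3/4$. It is* noise-tolerant *if it does so given $EX^\eta(f,D)$ for any unknown $\eta\le\eta_b$. It is* subquadratic *if it draws at most $p(n)/\varepsilon^{2-c}$ examples, for some polynomial $p$ and constant $c>0$.*[2]

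A class is *evaluatable with descriptions of length* $s=s(n)\ge1$ if there are polynomial size circuits $C_n$ such that each $f\in\mathcal F_n$ equals $C_n(k,\cdot)$ for some $k\in\{0,1\}^s$. We say that *circuits are learnable* if every evaluatable class has a learner. By padding, this is the usual non-uniform PAC learnability of polynomial size circuits.

### 2.2 The Statistical Query Model

An SQ algorithm submits a predicate $\chi$ and a tolerance $\tau$, and receives $\Pr_D[\chi(x,f(x))]$ to within $\tau$. A class is *SQ learnable* if such an algorithm reaches error $\varepsilon$ for every $f$ and $D$ with polynomial resources. These resources are the running time, $1/\tau$, and the time to evaluate queries and hypotheses. The class is *weakly SQ learnable* if this holds for error $1/2-1/\mathrm{poly}(n)$.

**Theorem 1** (Aslam and Decatur, 1998) *A weakly SQ learnable class is SQ learnable. Every SQ learnable class has a noise-tolerant learner which draws $\mathrm{poly}(n)\cdot\tilde O(1/\varepsilon^2)$ examples.*

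## 3 Pseudorandomness and Codes

Two random variables are *$T$-indistinguishable* if no circuit of size $T$ tells them apart with advantage greater than $1/T$. Circuit size includes the inputs. We write $\lg$ for $\log_2$ and $H$ for the binary entropy. Matrices are over $GF(2)$.

Both of our bounds pass through the following object. The absolute constant $d\ge4$ is fixed in the proof of Lemma 6.

**Definition 2** *(Pads)*
*A* pad *of key length $\kappa$ and strength $\nu$ consists of a random pair of strings $(k,z)$ with $k\in\{0,1\}^\kappa$, and a circuit $G$ of size at most $\kappa^d$ with $G(k,z)\in\{0,1\}^{18\kappa}$. We require $(z,G(k,z))$ and $(z,U)$ to be $\kappa^\nu$-indistinguishable, where $U$ is uniform and independent of $z$. We say that* pads exist *if for every $\nu$ there are pads of strength $\nu$ for infinitely many $\kappa$.*

The pair $(k,z)$ need not be efficiently samplable, and its distribution may depend on $\nu$.

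We use the following forms of the hard-core lemma (Impagliazzo, 1995) and the leftover hash lemma (Håstad, Impagliazzo, Levin, and Luby, 1999).

**Lemma 1** *There is a constant $C$ with the following property. Let $V$ be a random string, $b$ a random bit, and $0<\beta<1/4$. Suppose that no circuit of size $CT^3\ln(1/\beta)$ computes $b$ from $V$ with error at most $2\beta$. Then there is an event $E$ of probability $\beta$, determined by $(V,b)$ and an independent coin, such that $(V,b)$ and $(V,b')$ are $T$-indistinguishable. Here $b'$ is a fresh uniform bit on $E$ and equals $b$ elsewhere.*

**Lemma 2** *Let $(R,Y)$ have a finitely supported distribution $P$, where $R$ is a binary vector. Let $Q$ be a distribution which is positive on the support of $Y$, and let $\mathcal G$ be any set of outcomes. If $A$ is an independent uniform matrix with $j$ rows, then the statistical distance between $(Y,A,AR)$ and $(Y,A,U)$ is at most*

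$$\Pr[(R,Y)\notin\mathcal G]+\frac12\Bigg(2^j\sum_{(r,y)\in\mathcal G}\frac{P(r,y)^2}{Q(y)}\Bigg)^{1/2}.$$

We also use three published results.

**Fact 1** (Guruswami, Umans, and Vadhan, 2009) *For all $2j\le n$ and $\delta>0$, there is a polynomial time function $\mathrm{Ext}$ which maps an $n$-bit string and a seed of $O(\log(n/\delta))$ bits to $j$ bits, with the following property. If no value of $x$ has probability above $2^{-2j}$ and the seed is uniform, then the output is within statistical distance $\delta$ of uniform.*

**Fact 2** (Guruswami and Sudan, 1999) *Given $W\subseteq GF(q)^2$ and $t>\sqrt{n|W|}$, one can list all polynomials of degree at most $n$ whose graphs contain at least $t$ points of $W$, in time polynomial in $q$ and $n$.*

**Fact 3** (Guruswami and Xia, 2015) *There is an absolute constant $\mu$, and for each $0<\eta<1/2$ a constant $C_\eta$, such that the following holds. For every $\zeta>0$ and every power of two $\ell\ge C_\eta\zeta^{-\mu}$, some binary linear code of length $\ell$ and rate at least $1-H(\eta)-\zeta$ can be decoded in time $\ell\cdot\mathrm{polylog}\,\ell$ from independent errors of rate $\eta$, with failure probability at most $2^{-\ell^{0.49}}$.*

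Let $\Lambda$ be a parity check matrix of this code, with at most $\ell(H(\eta)+\zeta)$ rows. A circuit of size $\ell^{O(1)}$ then recovers the error vector $\xi$ from $\Lambda\xi$ with the same failure probability. It takes any vector with that syndrome, adds a random codeword, and decodes. The random choice can be fixed by averaging.

## 4 A Hard Class in the Statistical Query Model

This section uses no assumptions. For a sufficiently large integer $\kappa$, put

$$S=3\kappa,\qquad L=\kappa^{d+1},\qquad n=(\kappa+1)L+\kappa .$$

### 4.1 Masks

We associate with each $R\in\{0,1\}^S$ sets which contain most instances, but which reveal $R$ through any sufficiently spread distribution on them.

Apply Fact 1 with $\delta=1/(4n)$. The number of seeds is bounded by a polynomial in $n$ which does not depend on $j$. Let $q$ be the least power of two which is at least $20n$ times this bound. Take $j=2\lg q$ and put $K=q^4$. For $x\in\{0,1\}^n$, let $v(x)\subseteq GF(q)^2$ be the set of outputs of $\mathrm{Ext}$ on $x$ over all seeds. Thus $|v(x)|\le q/(20n)$. Shorter strings are first padded with zeros.

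Cut $R$ into blocks of $\lg q$ bits, padding the last, and let $p_R$ be the polynomial over $GF(q)$ with these coefficients, constant term first. For $r\in GF(q)$, define the *mask*

$$M(R,r)=\{x : v(x)\text{ contains no point of the graph of }p_R+r\}.$$

**Lemma 3**

*(a) For every $x$ and $R$, some $r$ satisfies $x\in M(R,r)$. For every $x$ and uniform $R$, $\Pr[x\notin M(R,0)]\le1/(20n)$.*

*(b) Let $P$ be a distribution on $M(R,r)$ which gives no string probability above $1/K$. Given $\Pr_P[\omega\in v(x)]$ to within $1/(8q^2)$ for every $\omega\in GF(q)^2$, one can compute in polynomial time a list containing $R$.*

**Proof:** Each point of $v(x)$ lies on the graph for exactly one value of the constant term. This proves (a).

For (b), let $W$ be the set of points whose estimate is at most $1/(8q^2)$. It contains all $q$ points of the graph of $p_R+r$. The extractor outputs each point of $W$ with probability at most $1/(4q^2)$. Fact 1 therefore gives

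$$\frac{|W|}{q^2}-\frac{|W|}{4q^2}\le\frac1{4n},$$

so $|W|\le q^2/(3n)$ and $q>\sqrt{n|W|}$. Fact 2 gives a list containing $p_R+r$, and we try every $r$. □

### 4.2 The Class $\mathcal T$

A *secret* is a triple $\sigma=(R,u,r)$ of $S$-bit strings. In a mask, $r$ stands for its first $\lg q$ bits. A *ciphertext* is any string $c\in\{0,1\}^L$. We define two operations on ciphertexts.

The *fingerprint* $c[R]$ is obtained by reading $c$ as the coefficients of a polynomial over $GF(2^S)$ and evaluating at $R$. If $c\neq c'$ and $c[R]=c'[R]$, then $R$ is a root of a known nonzero polynomial. A list containing $R$ can then be found in deterministic polynomial time (Berlekamp, 1970; Shoup, 1990). This is a familiar weakness of polynomial authentication codes (Handschuh and Preneel, 2008), and here it is the property we want.

The *decryption* of $c$ under $R$ parses $c$ as $(G,z,A,\hat k,\hat\pi)$, where $G$ is a circuit and $A$ is a $\kappa\times S$ matrix. Its value is

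$$\mathrm{Dec}(R,c)=\hat\pi\oplus G(\hat k\oplus AR,\;z)\in\{0,1\}^{18\kappa},$$

or zero if $c$ is malformed. Since $18\kappa=6S$, the result can be read as a pair of secrets.

An instance is a sequence of fields $x=(c_0,a_1,c_1,\dots,a_\kappa,c_\kappa)$, where the $c_i$ are ciphertexts and the $a_i$ are bits. To compute $f_\sigma(x)$, start with $\sigma$ as the current secret and perform the following for $i=0,\dots,\kappa$.

1. Let $(R,u,r)$ be the current secret. Halt with output 0 unless $c_i[R]=u$ and $c_i\in M(R,r)$.
2. Compute $(\sigma_0,\sigma_1)=\mathrm{Dec}(R,c_i)$. If $i=\kappa$, halt and output the first bit of $\sigma_0$.
3. If $a_{i+1}=0$, halt with output 0 unless $x\in M(R',0)$, where $R'$ is the first component of $\sigma_1$.
4. Make $\sigma_{a_{i+1}}$ the current secret.

Let $\mathcal T_n$ be the set of all $f_\sigma$. For other values of $n$, let it contain only the zero function. The class $\mathcal T$ is evaluatable with descriptions of length $9\kappa$. So is the class $\mathcal T^-$ obtained by deleting Step 3.

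### 4.3 Learning $\mathcal T$ by Boosting

Fix a target $f=f_\sigma$ and a distribution $D$. Suppose for now that $\Pr_D[f=1]\ge1/3$, and let $P$ be $D$ conditioned on $f=1$. For a prefix $w$, let $X_w$ be the set of instances which extend it. A prefix ending just before $c_i$ determines the current secret in round $i$, and we call its first component $R_w$. Put

$$\lambda=\frac1{4\kappa+2},\qquad\theta=\frac\lambda K .$$

The learner first finds all bit prefixes with $P[X_w]\ge\theta$. It extends each retained prefix by one bit, and retains the extension if an estimate of $\Pr_D[x\in X_w,\ f=1]$ with tolerance $\theta/12$ is at least $\theta/4$. At most $6/\theta$ prefixes of each length are retained.

**Lemma 4** *Suppose that every instance has $P$-probability below $\theta$. Then a polynomial time SQ algorithm can list pairs $(w,R)$ such that, for one of them, $w$ ends just before a ciphertext, $P[X_w]\ge\lambda$, and $R=R_w$.*

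**Proof:** Start from the empty prefix and repeatedly append the most probable value of the next field. There are $2\kappa+1$ fields. If each step lost less than $\lambda$ of probability, we would reach an instance of probability above $1/2$. Hence some step, from a prefix $w$, loses at least $\lambda$. There are three cases.

*The next field is a bit.* Both $X_{w0}$ and $X_{w1}$ have probability at least $\lambda$. By Step 3, the distribution $P$ conditioned on $X_{w0}$ is supported on $M(R_{w1},0)$. It gives each instance probability below $\theta/\lambda=1/K$. Lemma 3(b) gives a list containing $R_{w1}$.

*The next field is a ciphertext, and two values $c\ne c'$ have $P[X_{wc}],P[X_{wc'}]\ge\theta$.* Both extensions were retained. Step 1 gives $c[R_w]=c'[R_w]$, and root finding gives a list containing $R_w$.

*The next field is a ciphertext, and at most one value has $P[X_{wc}]\ge\theta$.* Remove $X_{wc}$ from $X_w$ if there is such a value. The remaining set has probability at least $\lambda$. Conditioned on it, the next ciphertext takes no value with probability above $1/K$. By Step 1 it lies in one fixed mask $M(R_w,r)$. Lemma 3(b) again gives a list containing $R_w$.

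The algorithm tries all three procedures with every retained prefix and every choice of zero, one or two retained extensions. In the correct trial, the event conditioned on has $D$-probability at least $\lambda/3$. The required conditional probabilities are therefore ratios of queries of tolerance $\lambda/(72q^2)$. Incorrect trials are cut off after polynomial time and only lengthen the list. □

Let $(w,R)$ be the correct pair, with $w$ ending just before $c_i$. On $X_w$, the target is a conjunction of some of the following $J=2q^2+2S+1$ predicates:

- the predicates "$\omega\notin v(x)$" and "$\omega\notin v(c_i)$", for $\omega\in GF(q)^2$;
- the bits of $c_i[R]$ and their negations;
- the output of the procedure when started at Step 2 of round $i$ with the string $R$.

Indeed, Step 1 of the earlier rounds depends only on $w$, and it succeeds because $X_w$ contains a positive instance. Step 3 of those rounds and Step 1 of round $i$ are conjunctions of predicates of the first two kinds. The last predicate accounts for everything else.

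Define the *bias* of a set $Z$ to be $|\Pr_D[Z,\ f=1]-\Pr_D[Z,\ f=0]|$. The positive instances of $X_w$ have weight at least $\lambda/3$. If its negative instances have weight at most $\lambda/6$, then $X_w$ has bias at least $\lambda/6$. Otherwise some predicate in the conjunction fails on a subset of $X_w$ of weight at least $\lambda/(6J)$, and this subset is entirely negative.

Two cases were set aside. If $\Pr_D[f=1]<1/3$, the whole space has bias at least $1/3$. If some instance has $P$-probability at least $\theta$, it was retained, and it forms a set of bias at least $\theta/3$.

In every case the learner can list polynomially many efficiently decidable sets, one of which has bias at least some fixed $\gamma=1/\mathrm{poly}(n)$. For this set $Z$, write $\mathbf 1_Z=\frac12\big(1+(2\cdot\mathbf 1_Z-1)\big)$. It follows that one of the hypotheses $0$, $1$, $\mathbf 1_Z$, $1-\mathbf 1_Z$ has error at most $1/2-\gamma/2$. The learner estimates the error of every candidate to within $\gamma/8$ and outputs the best. This is a weak SQ learner, and Theorem 1 gives the following.

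**Theorem 2** *The class $\mathcal T$ is SQ learnable by a uniform algorithm.*

## 5 Upper and Lower Bounds with Classification Noise

### 5.1 A General Upper Bound When Pads Do Not Exist

Let $\mathcal F$ be evaluatable with descriptions of length $s$. Put

$$\Gamma=1-H(\eta_b),\qquad\beta=\frac{\varepsilon}{240},\qquad m=\Big\lceil\frac{144\,s}{\beta\Gamma}\Big\rceil,\qquad N=\frac n\varepsilon .$$

A *prior* is a finitely supported distribution on pairs $(f,D)$ with $f\in\mathcal F_n$. It defines a random pair $(V,b)$ as follows. Draw $(f,D)$. Let $V$ consist of $m$ examples from $EX^{\eta_b}(f,D)$ and one further instance $x$ from $D$, and let $b=f(x)$. The prior is *$T$-hard* if no circuit of size $T$ computes $b$ from $V$ with error at most $2\beta$.

**Lemma 5** *Suppose there is a constant $c$ such that, for all but finitely many $(n,\varepsilon)$, no prior is $N^c$-hard. Then $\mathcal F$ has a noise-tolerant learner which draws $O(s/\varepsilon)$ examples.*

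**Proof:** We first recall how to select among $J\ge2$ hypotheses, one of which, $h^*$, has error at most $\varepsilon/2$. Let $h$ have error $\varepsilon'>\varepsilon$. On a noisy example, the disagreement indicator of $h$ minus that of $h^*$ has mean at least $(1-2\eta_b)\varepsilon'/2$ and second moment at most $2\varepsilon'$. By Bernstein's inequality, minimizing disagreements on $O((\log J)/\varepsilon)$ examples gives error at most $\varepsilon$ with probability at least $0.9$.

If $\varepsilon<2^{-s}$, or if $(n,\varepsilon)$ is one of the finitely many exceptions, we select among all $2^s$ descriptions. This takes polynomial time.

Otherwise, the minimax theorem gives a distribution on circuits of size $N^c$ whose expected error is at most $2\beta$ for every $(f,D)$. Draw $O(mn/\beta^2)$ circuits from it. By Hoeffding's inequality and a union bound over the values of $V$, some such draw has an average output within $\beta$ of the true average on every input. These circuits are the advice. Their average error is at most $3\beta$ for every $(f,D)$, so their majority vote errs with probability at most $6\beta$. Wiring $m$ examples of noise rate $\eta_b$ into this vote gives a hypothesis. By Markov's inequality, its error is at most $120\beta=\varepsilon/2$ with probability at least $0.95$.

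It remains to handle an unknown rate $\eta\le\eta_b$. For each multiple $\eta'$ of $1/(20m)$ in $[0,\eta_b]$, flip the labels of the same $m$ examples with probability $(\eta_b-\eta')/(1-2\eta')$ and form the resulting hypothesis. For the nearest $\eta'$, the new noise rate is within $1/(20m)$ of $\eta_b$. That sample is within statistical distance $0.05$ of a sample of rate $\eta_b$. We then select among the $O(m)$ hypotheses. Since $\varepsilon\ge2^{-s}$, we have $\log m=O(s)$. The total failure probability is at most $0.2$. □

**Lemma 6** *Suppose that for every $c$ there are infinitely many $(n,\varepsilon)$ with an $N^c$-hard prior. Then pads exist.*

**Proof:** Let $\zeta=\beta\Gamma/4$. Let $\ell$ be the least power of two above $N^{c_0}$, where $c_0\ge3$ is a constant independent of $c$. Choose $c_0$ so that, for large $N$, Fact 3 applies at rate $\eta_b$, and $\ell$ exceeds both $m+1$ and the size of the circuit which evaluates $\mathcal F_n$. Let $\Lambda$ be the parity check matrix, and put $j=\lfloor\zeta\ell\rfloor$.

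Draw $\ell$ independent pairs $(f^i,D^i)$ from a hard prior. For each $i$, draw examples $\langle x^i_t,y^i_t\rangle$, $0\le t\le m$, from $EX^{\eta_b}(f^i,D^i)$. Let $y_t=(y^1_t,\dots,y^\ell_t)$, and let $A_0,\dots,A_m$ be independent uniform $j\times\ell$ matrices. The key $k$ consists of the $\ell$ descriptions, so $\kappa=\ell s$. The string $z$ consists of all the instances, all the $A_t$, and all the syndromes $\Lambda y_t$.

For each $t$, the circuit $G$ uses $k$ to compute the true labels. Subtracting their syndrome from $\Lambda y_t$ gives the syndrome of the noise, from which $G$ recovers $y_t$. It outputs the first $18\kappa$ bits of

$$(A_0y_0,\dots,A_my_m).\tag{1}$$

There are enough bits, since $mj\ge m\ell\beta\Gamma/8\ge18\ell s$. The size of $G$ is at most $\ell^d\le\kappa^d$ for an absolute constant $d\geq 4$, which we now fix. Some decoding fails with probability at most $(m+1)2^{-\ell^{0.49}}$.

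We replace the blocks of (1) by uniform strings, one at a time. Consider block $t$. Let $V^i$ consist of $x^i_t$ and the other $m$ noisy examples of $f^i$, and let $b^i=f^i(x^i_t)$. The pairs $(V^i,b^i)$ are independent copies of $(V,b)$. The distinguisher's input is an efficient randomized function of these pairs, since $y^i_t$ is $b^i$ plus independent noise.

Apply Lemma 1 with a parameter $T$ to be chosen. Replace each $b^i$ by its counterpart, which is uniform on an event $E^i$ of probability $\beta$. This changes the acceptance probability by at most $\ell/T$. In each of the $\ell$ steps the other copies are fixed by averaging, so they need not be samplable.

Let $y'$ be the resulting vector of noisy labels, and let $W$ record all the $V^i$, the $b^i$ and the indicators of the $E^i$. Given $W$, a coordinate of $y'$ is uniform if $E^i$ holds, and is otherwise a known bit flipped with probability $\eta_b$. Thus $-\lg\Pr[y'\mid W]$ is a sum of $\ell$ independent terms in $[0,\lg(1/\eta_b)]$, each with mean

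$$\beta+(1-\beta)H(\eta_b)=H(\eta_b)+4\zeta .$$

By Hoeffding's inequality,

$$\Pr[y'\mid W]\le2^{-\ell(H(\eta_b)+3\zeta)}\tag{2}$$

except with probability $2^{-\Omega(\zeta^2\ell)}=2^{-\Omega(N)}$.

Apply Lemma 2 with $R=y'$ and $Y=(W,\Lambda y')$. Let $Q$ be the distribution of $W$ times the uniform distribution on syndromes, and let $\mathcal G$ be the event (2). The quantity under the square root is at most

$$2^{j}\cdot2^{\ell(H(\eta_b)+\zeta)}\cdot2^{-\ell(H(\eta_b)+3\zeta)}\le2^{-\zeta\ell}.$$

Hence $A_ty'$ can be replaced by a uniform string at a cost of $2^{-\Omega(N)}$. We then restore the original bits $b^i$ at a further cost of $\ell/T$.

Including decoding failures, the total advantage is at most $(m+1)(2\ell/T+2^{-\Omega(N)})$. Given $\nu$, take $T=\kappa^{\nu+d+3}$. For large $N$, this exceeds the size of every circuit used above when the distinguisher has size $\kappa^\nu$, and the total advantage is below $\kappa^{-\nu}$. Since $N\le\kappa\le N^{O(1)}$, an $N^c$-hard prior satisfies the hypothesis of Lemma 1 once $c$ is large enough. We obtain pads of strength $\nu$ for infinitely many $\kappa$. □

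The hypothesis of one of these two lemmas must hold, which proves the following.

**Theorem 3** *If pads do not exist, then every evaluatable class with descriptions of length $s$ has a noise-tolerant learner which draws $O(s/\varepsilon)$ examples. The implied constant depends only on $\eta_b$.*

### 5.2 A Specific Lower Bound When Pads Exist

Given a pad of key length $\kappa$, we build a random target in $\mathcal T_n$ and a distribution for it. Consider the binary tree whose nodes are the strings of length at most $\kappa$. Independently for each node $w$, draw a uniform $R_w\in\{0,1\}^S$, a uniform $\kappa\times S$ matrix $A_w$, and a pair $(k_w,z_w)$ from the pad. For each leaf $a$, also draw a bit $B_a$ which is 1 with probability $\alpha=24\varepsilon$.

Working upward from the leaves, define the following at each node $w$.

1. If $w$ is a leaf, let $\pi_w$ be $B_w$ followed by zeros. Otherwise let $\pi_w=(\sigma_{w0},\sigma_{w1})$.
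2. Let $c_w=\big(G,\ z_w,\ A_w,\ k_w\oplus A_wR_w,\ \pi_w\oplus G(k_w,z_w)\big)$. This fits in $L$ bits, and $\mathrm{Dec}(R_w,c_w)=\pi_w$.
3. Let $\sigma_w=(R_w,\ c_w[R_w],\ r_w)$, where $r_w$ is the first value with $c_w\in M(R_w,r_w)$. It exists by Lemma 3(a).

The target is $f=f_\sigma$, where $\sigma$ is the secret of the root. For a leaf $a$, let $x_a$ be the instance which interleaves the bits of $a$ with the ciphertexts on the path to $a$. Let $D$ be uniform on these instances. Step 1 of the definition of $f_\sigma$ always succeeds on them, so

$$f(x_a)=B_a\prod_{i:\,a_i=0}\mathbf 1\big[x_a\in M(R_{a_1\cdots a_{i-1}1},\,0)\big].\tag{3}$$

**Theorem 4** *Suppose that pads exist. Let $0<\eta\le\eta_b$, and let $\varepsilon=\varepsilon(n)\le1/48$ with $1/\varepsilon$ polynomially bounded. Then for infinitely many $\kappa$, any noise-tolerant learner for $\mathcal T$ requires more than*

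$$\frac{\kappa\,\eta}{2400\,\varepsilon^2(1-2\eta)^2}\tag{4}$$

*examples at noise rate $\eta$. Moreover, $\mathcal T^-$ has no learner, even without noise.*

**Proof:** Suppose that, for all large $\kappa$, a learner draws $m$ examples, where $m$ is at most (4). Build $(f,D)$ as above and run the learner. Then draw $t=\lfloor1/(2\varepsilon)\rfloor$ test examples without noise, and *accept* if the hypothesis labels all of them correctly. This experiment accepts with probability at least $\frac34(1-\varepsilon t)\ge\frac38$.

The $m+t$ sampled leaves are independent of the tree, and they are distinct except with probability $(m+t)^22^{-\kappa}$. We may therefore fix distinct leaves for which the acceptance probability is at least $1/3$. Call a node *visited* if it lies on the path to one of them.

To *scramble* a node is to replace the last two fields of its ciphertext by fresh uniform strings. We scramble the visited nodes one at a time in preorder: a node, then its left subtree, then its right subtree. In each intermediate experiment, the instances are assembled from the current ciphertexts and their true labels are defined by Eq. (3).

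*The last experiment.* When all visited nodes are scrambled, the instances are independent of all the $R_w$ and $B_a$. By Lemma 3(a), a test instance misses one of its masks with probability at most $\kappa/(20n)\le1/20$. With probability at least $0.9$, at least half of the test instances therefore lie in all their masks. The labels of these instances are their bits $B_a$, which are independent of the hypothesis and of the masks. Since $\alpha\le1/2$ and $t\ge1/(4\varepsilon)$, the acceptance probability is at most

$$0.1+(1-\alpha)^{t/2}\le0.1+e^{-3}<0.15 .$$

*One step.* Let $w$ be the next node to be scrambled. If $w$ is a right child, let $I$ be the set of sampled leaves in the subtree of its left sibling. Otherwise let $I$ be empty. Fix all random choices except $R_w$, $A_w$, $(k_w,z_w)$, the strings used to scramble $w$, and the bits $B_a$ and noise bits for $a\in I$.

An unscrambled ciphertext depends only on choices made in its own subtree. The proper ancestors of $w$, and all nodes on paths to $I$, have already been scrambled. Hence $\pi_w$ and every visited ciphertext other than $c_w$ are now fixed. So are the instances $x_a$ for $a\in I$.

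Let $Y$ be the vector of observed labels at $I$. By Eq. (3), no other label involves $R_w$ except through $c_w$. The outcome of the experiment is therefore computed from $(Y,c_w)$ by a circuit of polynomial size. This polynomial does not depend on the strength of the pad.

Given $R_w$, the coordinates of $Y$ are independent. A training label is 1 with probability either $\eta$ or $\eta+(1-2\eta)\alpha$. A test label is 1 with probability either $0$ or $\alpha$. Let $Q$ be the product distribution with probability $\eta$ at training leaves and $\alpha$ at test leaves. For every value of $R_w$ and all large $\kappa$,

$$\sum_y\frac{\Pr[Y=y\mid R_w]^2}{Q(y)}\le\Big(1+\frac{(1-2\eta)^2\alpha^2}{\eta(1-\eta)}\Big)^m(1-\alpha)^{-t}\le e^{\kappa/2+24}\le2^\kappa.\tag{5}$$

The middle inequality uses (4), and it is the source of the quadratic dependence on $\varepsilon$.

The string $R_w$ is uniform on $3\kappa$ bits, and $A_w$ is independent of $(R_w,Y)$. By (5) and Lemma 2, the triple $(Y,A_w,A_wR_w)$ is within distance

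$$\tfrac12\big(2^\kappa\cdot2^{-3\kappa}\cdot2^\kappa\big)^{1/2}\le2^{-\kappa/2}$$

of $(Y,A_w,U)$. At this cost we replace the field $k_w\oplus A_wR_w$ by a uniform string.

The pair $(k_w,z_w)$ now enters only through $(z_w,G(k_w,z_w))$, and it is independent of everything else. If the pad has strength $\nu$ and $\kappa^\nu$ exceeds the size of the circuit above, we can replace the last field by a uniform string at a cost of $\kappa^{-\nu}$. This scrambles $w$.

There are at most $(m+t)(\kappa+1)$ steps. For a large enough constant $\nu$, and large $\kappa$ having a pad of that strength, their total cost is below $0.1$. The acceptance probability therefore cannot fall from $1/3$ to $0.15$, a contradiction.

For $\mathcal T^-$, take $\eta=0$, $\varepsilon=1/48$ and any polynomial $m$. The labels are now the bits $B_a$, so $Y$ is independent of $R_w$. With $Q$ equal to the distribution of $Y$, the left side of (5) is 1. The rest of the argument is unchanged. □

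## 6 General Bounds on PAC Learning with Classification Noise

Theorems 2, 3 and 4 together give our main result.

**Theorem 5** *For every constant $0<\eta_b<1/2$, the following are equivalent for the non-uniform learners of Definition 1.*

1. *Every SQ learnable class has a subquadratic noise-tolerant learner.*
2. *The class $\mathcal T$ has a subquadratic noise-tolerant learner.*
3. *Circuits are learnable without noise.*
4. *Every evaluatable class with descriptions of length $s$ has a noise-tolerant learner which draws $O(s/\varepsilon)$ examples.*
5. *Pads do not exist.*

**Proof:** Statement 5 implies 4 by Theorem 3, and 4 plainly implies 3. An SQ learnable class is PAC learnable, so its members have polynomial size circuits (Schapire, 1990). It is therefore evaluatable, and 4 implies 1. By Theorem 2, 1 implies 2.

It remains to show that 2 and 3 fail if pads exist. Statement 3 fails by the last part of Theorem 4. Suppose that $\mathcal T$ has a noise-tolerant learner which draws $p(n)/\varepsilon^{2-c}$ examples. Choose a polynomially bounded $1/\varepsilon\ge48$ with $\varepsilon^{-c}\ge p(n)$. The learner then draws at most $1/\varepsilon^2$ examples. For $\eta=\eta_b$ and all large $\kappa$, this is below (4), which contradicts Theorem 4. □

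One-way functions secure against polynomial size circuits imply that circuits are not learnable (Goldreich, Goldwasser, and Micali, 1986; Håstad et al., 1999). They therefore satisfy the hypothesis of the next statement.

**Corollary 1** *If circuits are not learnable, then no polynomial time simulation of SQ algorithms with classification noise is subquadratic in general. At every inverse polynomial $\varepsilon\le1/48$, efficient noise-tolerant learners for $\mathcal T$ need $\Omega(\kappa/\varepsilon^2)$ examples for infinitely many $\kappa$, although $O(\kappa/\varepsilon)$ suffice without a time bound.*

Theorem 1 bounds the general exponent by 2, and it cannot be below 1 even without noise (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). We obtain an unconditional dichotomy.

**Corollary 2** *Let $e^*$ be the infimum of the exponents $e$ such that every SQ learnable class has a noise-tolerant learner which draws $\mathrm{poly}(n)/\varepsilon^{e}$ examples. Then $e^*=1$ if circuits are learnable, and $e^*=2$ otherwise.*

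## 7 Discussion

Theorem 5 shows that any polynomial improvement in the general bound of Aslam and Decatur would yield a learner for all small circuits. It would also yield Laird's bound for every evaluatable class, including classes such as parity which are not SQ learnable. In that case the resulting algorithms are learners, and we do not claim that they simulate the statistics oracle.

The equivalence is proved for learners with advice. The lower bound applies to uniform learners as well, but its hypothesis is non-uniform. Advice enters through the minimax theorem and through the solved instances which are wired into the hybrid arguments. Whether the equivalence holds for uniform learners is open.

Two further questions remain. Theorem 3 treats $\eta_b$ as a constant, and we have not bounded its running time as $\eta_b$ approaches $1/2$. Finally, $\mathcal T$ was designed for this proof. It would be interesting to know whether a familiar class, such as conjunctions or halfspaces, can take its place in Theorem 5.

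## Appendix

### A The Hard-Core and Hashing Lemmas

**Proof of Lemma 1:** We follow Nisan's argument, given by Impagliazzo (1995). The events in question correspond to functions of $(V,b)$ with values in $[0,1]$ and mean $\beta$. These form a compact convex set.

Suppose that every such event $E$ has a distinguisher $\Delta$ of size $T$ and advantage above $1/T$. Negating $\Delta$ if necessary, we have

$$\mathbf E[\Delta(V,b)-\Delta(V,b')\mid E]>1/T.$$

Pick a random bit, and output it if $\Delta$ accepts it together with $V$. Otherwise output its complement. Conditioned on $E$, this predicts $b$ with probability above $1/2+1/T$. Fixing the random bit gives a circuit of size $T+O(1)$.

By the minimax theorem, one distribution on such circuits has this property for every $E$. The outcomes on which it is correct with probability at most $1/2+1/T$ have total probability below $\beta$, since otherwise they would support an event $E$. On every other outcome, the majority of $\lceil T^2\ln(1/\beta)\rceil$ independent draws errs with probability at most $\beta$. Some fixed majority therefore has error at most $2\beta$ and size $O(T^3\ln(1/\beta))$, a contradiction. □

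**Proof of Lemma 2:** Let $P'$ be the restriction of $P$ to $\mathcal G$. The remainder contributes at most its own mass to the distance. Write $P'(y)=\sum_rP'(r,y)$ and $P'_A(o,y)=\sum_{r:Ar=o}P'(r,y)$. The Cauchy–Schwarz inequality, with weights $2^{-j}Q(y)$, gives

$$\Big(\mathbf E_A\sum_{o,y}\big|P'_A(o,y)-2^{-j}P'(y)\big|\Big)^2\le\sum_y\frac{2^j}{Q(y)}\Big(\mathbf E_A\sum_oP'_A(o,y)^2-2^{-j}P'(y)^2\Big).$$

Distinct vectors collide under $A$ with probability $2^{-j}$. The last bracket is therefore at most $\sum_rP'(r,y)^2$. □

## Notes

1. The usual parameter $size(f)$ is absorbed into $n$ by adding dummy variables.
2. A saving of a power of $\log(1/\varepsilon)$ would say nothing. When $\varepsilon\ge2^{-s}$ it can be absorbed into $p(n)$, and when $\varepsilon<2^{-s}$ exhaustive search takes polynomial time.
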